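\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumptions}

\begin{document}

\title{The complexity of constrained convex optimization\\ without Lipschitz continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex problems with functional constraints, assuming only that the set of approximate solutions contains a translate of a symmetric convex body $S$ centered within distance $R$ of the starting point. For every $S$ and every dimension, we determine the deterministic first-order oracle complexity up to absolute constants. It is the logarithm of an explicit sum of Gram determinants, and it is attained by a single method which does not know $S$. The same bound is attained for the duality gap of convex-concave problems. We also find the optimal rate under a growth condition at a saddle point, which can be polynomially slower than the corresponding rate for minimization.
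\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\RR^d} f(x)\quad\text{s.t.}\quad f_i(x)\leq 0,\ i=1,\dots,n,\qquad h_i(x)=0,\ i=1,\dots,p,
\end{equation}
with $f$ and the $f_i$ convex and the $h_i$ affine. Metel and Takeda \cite{metel} showed that the method of weighted dual averages \cite{nesterov2009} solves \eqref{prob} at the rate $O(1/\sqrt K)$ under Slater's condition, with no global Lipschitz assumption. Their bound contains the Lipschitz constant on a ball enclosing all iterates, and its optimality rests on the lower bound for Lipschitz functions. We ask what determines the difficulty of \eqref{prob} once Lipschitz constants are abandoned, and whether one method can be optimal without being told the structure of the problem.

There is a classical partial answer. If the approximate solutions contain a ball of radius $\delta$ within distance $R$ of the starting point, normalized subgradient steps find one of them in $O(R^2/\delta^2)$ iterations \cite[Section 3.2]{nesterovintro}. Thus a growth bound $f(x)-f(x^*)\leq D(\norm{x-x^*})$ gives the rate $D(O(R/\sqrt K))$ \cite{grimmer}. Related guarantees are given in \cite{renegar}, and in \cite{dada} for unknown $R$. The center of gravity method \cite{levin,newman} needs $O(d\log(R/\delta))$ iterations, and the method of \cite{rodomanov} combines a subgradient rate with an ellipsoid rate. The complexity for $\ell_p$ balls paired with Lipschitz continuity in a different $\ell_q$ norm is studied in \cite{bullins,loginov}.

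An inscribed ball describes a constrained problem poorly. One equality constraint confines the $\epsilon$-solutions to a slab of width $O(\epsilon)$, so $R^2/\delta^2$ is at least of order $\epsilon^{-2}$, however far these solutions extend along the slab. We therefore replace the ball by an arbitrary symmetric convex body $S$, with polar $S^\circ$, and define
\begin{equation}\label{gamma}
\Gamma(S,R):=\log\sum_{r=0}^d\frac{R^{2r}}{r!}\Delta_r,\qquad
\Delta_r:=\max_{b_1,\dots,b_r\in S^\circ}\det\big[\ip{b_i,b_j}\big]_{i,j=1}^r,\qquad \Delta_0:=1.
\end{equation}
Let $N(S,R)$ be the number of oracle calls needed by the best deterministic method designed for $S$ and $R$. Our main result, Theorems \ref{upper} and \ref{lower}, is
\begin{equation}\label{main}
\frac{\Gamma(S,R)}{242}-1\ \leq\ N(S,R)\ \leq\ \lceil 29\,\Gamma(S,R)\rceil .
\end{equation}
The upper bound is attained for all $S$ by the same method, without a constraint qualification. For every norm, that method is also optimal up to one logarithmic factor on functions which are Lipschitz in that norm (Theorem \ref{lip}). Section \ref{pd} treats primal-dual problems. The bound $O(1+\Gamma)$ extends to the duality gap, but the analogue of \cite{grimmer} is false: growth $D(t)=t^q$ of the saddle function gives the optimal rate $K^{-\max(1,q-1)/2}$, rather than $K^{-q/2}$.

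Our method cuts through the centroid of a truncated Gaussian measure and handles constraints by Polyak's switching rule \cite{polyak}. Centroids of log-concave measures were used for dimension-dependent mistake bounds in \cite{gilad}. Matrix methods which adapt to an unknown quadratic norm are standard in online learning \cite{cesa,duchi}, as are log-determinant potentials. Bounding an intersection of slabs by \v{S}id\'ak's inequality is an idea from convex geometry \cite{gluskin}, and our lower bounds use resisting oracles \cite{ny}. To our knowledge, the characterization \eqref{main}, its attainment by one method, and the rates of Section \ref{pd} are new.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $\BB$ for its unit ball, and $t_+=\max(t,0)$. The starting point is the origin. Let $f^*$ be the optimal value of \eqref{prob}, and fix $\epsilon_1>0$ and $\epsilon_2\geq0$. As in \cite{metel}, the constraints are merged into one function,
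\[
\overline f(x):=\max(0,f_1(x),\dots,f_n(x),|h_1(x)|,\dots,|h_p(x)|),
\]
and the $(\epsilon_1,\epsilon_2)$-optimal solutions are the points of
\[
Q:=\{x: f(x)\leq f^*+\epsilon_1,\ \overline f(x)\leq\epsilon_2\}.
\]
An oracle call at $x$ returns $f(x)$, $\overline f(x)$ and an arbitrary subgradient of each. Methods are deterministic, may query any point, and are charged only for oracle calls.

A \emph{shape} is a compact convex set $S=-S$ with nonempty interior. Its support function is $\phi_S(g):=\max_{z\in S}\ip{g,z}$, and $S^\circ=\{g:\phi_S(g)\leq1\}$. For a shape $S$ and $R>0$, let $\mathcal P(S,R)$ be the class of problems satisfying the following.

\begin{assumption}\leavevmode
\begin{enumerate}
\item The functions $f$ and $f_i$ are convex and real-valued on $\RR^d$, the $h_i$ are affine, and $f^*$ is finite.
\item There is a point $u$ with $\norm u\leq R$ and $u+S\subseteq Q$.
\end{enumerate}
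\end{assumption}

The complexity $N(S,R)$ is the least $K$ such that some method returns a point of $Q$ within $K$ calls on every problem in $\mathcal P(S,R)$. We first record how $\Gamma$ scales, and its value for ellipsoids.

\begin{property}\label{scale}
For $t>0$ and every integer $\nu\geq1$:
\begin{enumerate}
\item[(a)] $\Gamma(S/t,R)=\Gamma(S,tR)$;
\item[(b)] $\Gamma(S,\sqrt\nu R)\leq\nu\,\Gamma(S,R)$;
\item[(c)] some $r\in\{0,\dots,d\}$ satisfies $\log\big((2R^2/\nu)^r\Delta_r/r!\big)\geq\Gamma(S,R)/\nu-\log2$.
\end{enumerate}
\end{property}

\begin{proof}
Part (a) follows from $(S/t)^\circ=tS^\circ$. Let $Z(a)=\sum_ra^r\Delta_r/r!$. Fischer's determinant inequality gives $\Delta_{i+j}\leq\Delta_i\Delta_j$, so
\[
Z(a+b)=\sum_{i+j\leq d}\frac{a^ib^j}{i!\,j!}\Delta_{i+j}\leq Z(a)Z(b).
\]
This proves (b). Part (c) follows from
$Z(R^2)^{1/\nu}\leq Z(R^2/\nu)\leq2\max_r(2R^2/\nu)^r\Delta_r/r!$.
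\end{proof}

\begin{property}\label{ell}
If $S$ is an ellipsoid with semi-axes $\delta_1\leq\dots\leq\delta_d$, then $\Delta_r=(\delta_1\cdots\delta_r)^{-2}$. If $m$ semi-axes equal $\eta$ and the others equal $\delta\geq\eta$, then
\begin{equation}\label{pancake}
\Gamma(S,R)\leq R^2/\delta^2+2m\log(\delta/\eta).
\end{equation}
Moreover, with $a=R^2/\delta^2$, we have $d\log(1+a/d)\leq\Gamma(\delta\BB,R)\leq2d\log(1+a/d)$.
\end{property}

\begin{proof}
A Gram determinant is the squared volume of a parallelepiped. Vectors in $\BB$ span volume at most one, and $S^\circ$ is the image of $\BB$ under a map with singular values $1/\delta_j$. This map multiplies $r$-dimensional volume by at most $(\delta_1\cdots\delta_r)^{-1}$, with equality on the first $r$ axes. In the second case $\Delta_r\leq\delta^{-2r}(\delta/\eta)^{2m}$, which gives \eqref{pancake}. Finally, for $t=1+a/d$,
\[
t^d\leq\sum_{r=0}^d\frac{a^r}{r!}\leq t^de^{a/t}\leq t^{2d},
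\]
where we used $\binom dr\leq d^r/r!$ and $a/t\leq d\log t$.
\end{proof}

For balls, then, $\Gamma$ recovers both the high-dimensional and the low-dimensional complexity of \cite{ny}. We will use three published results.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} \cite[Lemma 5.12]{lovasz}. Under a log-concave probability density on $\RR^d$, each halfspace containing the mean has probability at least $1/e$.
\item \emph{\v{S}id\'ak's inequality} \cite{sidak}. Centered jointly Gaussian variables $\xi_1,\dots,\xi_K$ satisfy $\Pr(\max_k|\xi_k|\leq1)\geq\prod_k\Pr(|\xi_k|\leq1)$.
\item \emph{The Sauer--Shelah lemma} \cite{sauer}. If $E\subseteq\{-1,1\}^r$ has more than $\sum_{i<m}\binom ri$ elements, then its projection on some set of $m$ coordinates is all of $\{-1,1\}^m$.
\end{itemize}

\section{Gaussian centroid method}

\begin{algorithm}[H]
\caption{Gaussian centroid method}\label{alg}
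\begin{algorithmic}
\STATE {\bfseries Input:} budget $K$; radius $R$; tolerance $\epsilon_2$
\STATE $\sigma^2=4R^2/K$; $\gamma=\mathcal N(0,\sigma^2I)$; $P_0=\RR^d$
\FOR{$k=1,\dots,K$}
\STATE $x_k=\gamma(P_{k-1})^{-1}\int_{P_{k-1}}x\,d\gamma(x)$
\STATE Take $g_k\in\partial\overline f(x_k)$ if $\overline f(x_k)>\epsilon_2$, and $g_k\in\partial f(x_k)$ otherwise
\STATE If $g_k=0$, stop and return $x_k$
\STATE $P_k=P_{k-1}\cap\{x:\ip{g_k,x-x_k}\leq0\}$
\ENDFOR
\RETURN an $x_k$ of least $f(x_k)$ among those with $\overline f(x_k)\leq\epsilon_2$ (or $0$ if there is none)
\end{algorithmic}
\end{algorithm}

The restriction of $\gamma$ to a convex set is log-concave, so Gr\"unbaum's inequality gives
\begin{equation}\label{mass}
e^{-k}\leq\gamma(P_k)\leq(1-1/e)^k.
\end{equation}
In particular the iterates are well defined. The usual analysis would compare $\gamma(P_K)$ with the measure of $u+S$, which brings in the dimension. We compare it instead with the measure of a larger set, formed from the $K$ cuts actually made. The argument holds for any rule producing nonzero vectors $g_k$.

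\begin{property}\label{key}
Let $S$ be any shape with $K\geq29\,\Gamma(S,R)$. Then $P_K$ contains no set $v+S$ with $\norm v\leq R$. Equivalently, for each such $v$ there is a $k$ with $\ip{g_k,x_k-v}<\phi_S(g_k)$.
\end{property}

\begin{proof}
Suppose that $v+S\subseteq P_K$. Rescaling the $g_k$ does not change $P_K$, so assume $\phi_S(g_k)=1$. Then $g_k\in S^\circ$ and $\ip{g_k,x_k-v}\geq1$. Hence $v+T\subseteq P_K$, where
\[
T:=\{z:|\ip{g_k,z}|\leq1\text{ for }k=1,\dots,K\}.
\]
Since $T=-T$,
\begin{equation}\label{shift}
\gamma(P_K)\geq\gamma(v+T)=e^{-\norm v^2/(2\sigma^2)}\int_T\cosh\big(\ip{v,z}/\sigma^2\big)\,d\gamma(z)\geq e^{-K/8}\gamma(T).
\end{equation}
Let $M=\sum_kg_kg_k^T$, $A=\sigma^{-2}I+4M$ and $\gamma'=\mathcal N(0,A^{-1})$. Comparing densities,
\begin{equation}\label{tilt}
\gamma(T)\geq\int_Te^{-2z^TMz}\,d\gamma(z)=\det(I+4\sigma^2M)^{-1/2}\,\gamma'(T).
\end{equation}
Under $\gamma'$, the variable $\ip{g_k,z}$ has variance $s_k=g_k^TA^{-1}g_k$. From $A\succeq4g_kg_k^T$ we get $s_k=(A^{-1}g_k)^TA(A^{-1}g_k)\geq4s_k^2$, so $s_k\leq1/4$. A normal variable is within two standard deviations of its mean with probability above $0.95$. \v{S}id\'ak's inequality therefore gives $\gamma'(T)\geq0.95^K$.

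By the Cauchy--Binet formula and Property \ref{scale}(b),
\begin{align*}
\det(I+4\sigma^2M)&=\sum_{J\subseteq\{1,\dots,K\}}(4\sigma^2)^{|J|}\det\big[\ip{g_i,g_j}\big]_{i,j\in J}\\
&\leq\sum_{r=0}^d\frac{K^r}{r!}\Big(\frac{16R^2}{K}\Big)^r\Delta_r=e^{\Gamma(S,4R)}\leq e^{16\,\Gamma(S,R)}.
\end{align*}
Combining these estimates with \eqref{mass}, \eqref{shift} and \eqref{tilt},
\[
(1-1/e)^K\geq e^{-K/8}\,0.95^K\,e^{-8\,\Gamma(S,R)}.
\]
As $-\log(1-1/e)-1/8+\log0.95>0.28$, this yields $K<29\,\Gamma(S,R)$, a contradiction.
\end{proof}

\begin{theorem}\label{upper}
For every shape $S$ and every problem in $\mathcal P(S,R)$, Algorithm \ref{alg} with $K\geq29\,\Gamma(S,R)$ returns an $(\epsilon_1,\epsilon_2)$-optimal solution.
\end{theorem}

\begin{proof}
Suppose that $g_k=0$. A minimizer of $\overline f$ has value at most $\epsilon_2$, so $g_k$ is a subgradient of $f$. Thus $\overline f(x_k)\leq\epsilon_2$ and $x_k$ minimizes $f$ on $\RR^d$, which gives $x_k\in Q$.

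Otherwise, the output lies in $Q$ as soon as one iterate does. If $x_k\notin Q$, the function whose subgradient was taken is larger at $x_k$ than at any point of $Q$. Hence $\ip{g_k,x-x_k}<0$ for all $x\in Q$. If no iterate were in $Q$, we would have $u+S\subseteq Q\subseteq P_K$, contrary to Property \ref{key}.
\end{proof}

Running $K=1,2,4,\dots$ and keeping the best point finds a solution within $1+116\,\Gamma(S,R)$ calls, simultaneously for all admissible $S$. The next corollary is the constrained counterpart of the growth bound in \cite{grimmer}. Linear growth across the active constraints costs only an additive logarithmic term.

\begin{corollary}\label{growth}
Let $\epsilon_1=\epsilon_2=\epsilon$, and let $x^*$ be an optimal solution with $\norm{x^*}\leq R$. Suppose that
\[
\max\big(f(x^*+z)-f^*,\ \overline f(x^*+z)\big)\leq G\norm{\Pi z}+D(\norm z)\qquad\text{for }\norm z\leq\delta,
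\]
where $G\geq0$, $\Pi$ is an orthogonal projector of rank $m$, $D$ is nondecreasing, and $D(\delta)\leq\epsilon/2$. Then Algorithm \ref{alg} returns an $(\epsilon,\epsilon)$-optimal solution if
\[
K\geq29\Big(\frac{R^2}{\delta^2}+2m\log\Big(1+\frac{2G\delta}{\epsilon}\Big)\Big).
\]
\end{corollary}

\begin{proof}
Let $S$ be the ellipsoid with semi-axes $\eta=\delta/(1+2G\delta/\epsilon)$ on the range of $\Pi$ and $\delta$ on its kernel. Since $G\eta\leq\epsilon/2$, we have $x^*+S\subseteq Q$. Apply \eqref{pancake} and Theorem \ref{upper}.
\end{proof}

For example, suppose that near $x^*$ the objective and constraints are maxima of finitely many $C^2$ functions. The hypothesis holds for small $\delta$ with $D(t)=Lt^2$ and with $\Pi$ projecting on the span of the active gradients. As $\epsilon\to0$, the bound is $O(LR^2/\epsilon+m\log(1/\epsilon))$, whatever the dimension and the behaviour away from $x^*$. The bound of \cite{metel} is of order $\epsilon^{-2}$.

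The input $R$ can also be removed, using the bisection idea of Carmon and Hinder \cite{carmon}.

\begin{corollary}\label{free}
There is a method whose only input is $\epsilon_2$ with the following guarantee. For every $S$, every $R\geq1$ and every problem in $\mathcal P(S,R)$, its best point lies in $Q$ after $O\big((1+\Gamma(S,R))\log(2+\log R)\big)$ calls.
\end{corollary}

\begin{proof}
For a given $K$, call an integer $j\geq0$ \emph{large} if the set $P_K$ produced by Algorithm \ref{alg} with radius $2^{j+1}$ meets $2^j\BB$. For each $K=1,2,4,\dots$, test $j=0,1,2,4,8,\dots$ until a large value appears. Then bisect to find a large $j$ such that $j=0$ or $j-1$ is not large.

As long as no query lies in $Q$, every run has $u+S\subseteq P_K$, so every $j$ with $2^j\geq R$ is large. The search therefore uses $O(\log(2+\log R))$ runs and ends with $\theta:=2^j/(2R)\leq1$. In the run for this $j$, take $v\in P_K\cap2^j\BB$. By convexity $P_K$ contains $(1-\theta)v+\theta u+\theta S$, whose center has norm at most $2^{j+1}$. Properties \ref{key} and \ref{scale} give
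\[
K<29\,\Gamma(\theta S,2^{j+1})=29\,\Gamma(S,4R)\leq464\,\Gamma(S,R).
\]
A point of $Q$ is thus queried by the end of the first search with $K\geq464\,\Gamma(S,R)$. Summing the budgets completes the proof.
\end{proof}

\section{Lower complexity bounds}

We now show that advance knowledge of $S$ saves at most a constant factor.

\begin{theorem}\label{lower}
For every shape $S$ and every $R>0$, $N(S,R)\geq\Gamma(S,R)/242-1$. The bound holds already for unconstrained problems.
\end{theorem}

\begin{proof}
Take $r$ from Property \ref{scale}(c) with $\nu=87$. If $r=0$, then $\Gamma(S,R)\leq87\log2$ and the claim is trivial. Otherwise choose $b_1,\dots,b_r\in S^\circ$ with Gram determinant $\Delta_r>0$. Let $e_1,\dots,e_r$ be their Gram--Schmidt orthonormalization and $a_j=\ip{b_j,e_j}>0$, so that $\prod_ja_j^2=\Delta_r$. Let $N_j$ be the least nonnegative integer with $4^{-N_j}\cdot2a_jR/\sqrt r<8$, and set $N=\sum_jN_j$. Using $r^r\leq e^rr!$ and $16e\leq87/2$,
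\[
N\log16>\log\frac{(R^2/16)^r\Delta_r}{r^r}\geq\log\frac{(2R^2/87)^r\Delta_r}{r!}\geq\frac{\Gamma(S,R)}{87}-\log2.
\]
Hence $N\geq\Gamma(S,R)/242-1$, and it suffices to defeat any method making fewer than $N$ calls. Regard its output as one more query, and add arbitrary points to obtain $x_1,\dots,x_N$.

\emph{The cuts.} We construct $u=\sum_jt_je_j$ with $|t_j|\leq R/\sqrt r$, so that $\norm u\leq R$. Phase $j$ lasts $N_j$ queries and starts with $t_1,\dots,t_{j-1}$ fixed. The number $\ip{b_j,u}$ does not depend on $t_{j+1},\dots,t_r$. As $t_j$ varies, it ranges over an interval $I$ of length $2a_jR/\sqrt r$.

At each query $x_k$ of the phase we have $|I|\geq8$, so $(|I|-4)/2\geq|I|/4$. Replace $I$ by a closed subinterval of length $|I|/4$ at distance at least $2$ from $\ip{b_j,x_k}$. Let $s=1$ if this subinterval is to the left of $\ip{b_j,x_k}$, and $s=-1$ otherwise. Put $c_k=sb_j$ and $\tau_k=1+\max_{t\in I}st$. When the phase ends, fix $t_j$ so that $\ip{b_j,u}\in I$. With $\beta=1+R\max_j\norm{b_j}$, we obtain
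\begin{equation}\label{cuts}
\ip{c_k,x_k}-\tau_k\geq1,\qquad\ip{c_k,u}-\tau_k\leq-1,\qquad|\tau_k|\leq\beta.
\end{equation}

\emph{The function.} Let $L_k=2\epsilon_1(4\beta)^{N-k}$ and
\[
\ell_0(x)=L_0\big(\max_j|\ip{b_j,x}|-\beta\big)_+,\qquad\ell_k(x)=L_k(\ip{c_k,x}-\tau_k)\quad(k\geq1).
\]
Answer query $k$ with the value and the least-norm subgradient of $f^{(k)}=\max(\ell_0,\dots,\ell_k)$. For $i>k$,
\[
\ell_i(x_k)\leq L_i\big(\max_j|\ip{b_j,x_k}|-\beta\big)_++2\beta L_i\leq\tfrac14\ell_0(x_k)+\tfrac12L_k<f^{(k)}(x_k),
\]
because $f^{(k)}(x_k)\geq\max(\ell_0(x_k),L_k)$. Thus $f=f^{(N)}$ agrees with $f^{(k)}$ near $x_k$, and all answers are valid for $f$.

We have $f\geq\ell_0\geq0$. By \eqref{cuts} and $b_j\in S^\circ$, the function $f$ vanishes on $u+S$, so the problem belongs to $\mathcal P(S,R)$. But $f(x_k)\geq L_k>\epsilon_1$ for every $k$, so the output is not in $Q$.
\end{proof}

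These functions are very steep outside $u+S$. Excluding such functions can save at most a logarithmic factor. To prove this we need the lower bound of Nemirovski and Yudin \cite{ny} for the cube. We include a proof because our queries are unrestricted.

\begin{property}\label{cube}
Let $m,M\geq1$ be integers and $\Lambda\geq36^M$. For every method making fewer than $mM$ calls, there is a convex function $\psi$ on $\RR^m$, $1$-Lipschitz for $\norm{\cdot}_\infty$, which attains its minimum $0$ in $[-\Lambda,\Lambda]^m$ and exceeds $1$ at the output.
\end{property}

\begin{proof}
We may assume that no oracle call is repeated. Count the output as a query, pad to $mM$ queries, and split them into stages $s=0,\dots,M-1$ of length $m$. Put $\rho_s=4^{-s}\Lambda/2$, $\lambda_s=9^{-s}$, $v_s=\lambda_s\rho_s/2$ and $z^0=0$. We build $\psi$ as a maximum of convex pieces, starting with the zero function.

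At the start of stage $s$, add the piece $v_s+\lambda_s(\norm{z-z^s}_\infty-2\rho_s)$. At a query $\hat z$, choose a coordinate $j$ maximizing $|\hat z_j-z^s_j|$ among those not yet used in this stage. Let $\omega_j\in\{-1,1\}$ be the sign of $\hat z_j-z^s_j$, chosen arbitrarily if this is zero. Add the piece $v_s+\lambda_s\omega_j(z_j-z^s_j)$ and answer using the current maximum. At the end of the stage, set $z^{s+1}=z^s-\rho_s\omega$.

The value returned at $\hat z$ is at least
\begin{equation}\label{answer}
v_s+\lambda_s(\norm{\hat z-z^s}_\infty-2\rho_s)_+.
\end{equation}
By the choice of $j$, later pieces of the same stage do not exceed the returned value at $\hat z$. For $t>s$ we have $\norm{z^t-z^s}_\infty\leq4\rho_s/3$. A piece of stage $t$ is therefore bounded at $\hat z$ by
\[
v_t+4\lambda_t\rho_s+\lambda_t(\norm{\hat z-z^s}_\infty-2\rho_s)_+.
\]
This is at most \eqref{answer}, since $v_t+4\lambda_t\rho_s\leq(1/8+4)\lambda_s\rho_s/9\leq v_s$. All returned values and subgradients are thus valid for the final maximum $\psi$.

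As $\norm{z^M-z^{s+1}}_\infty\leq\rho_s/3$, each piece of stage $s$ is at most $v_s-2\lambda_s\rho_s/3<0$ at $z^M$. Hence $\psi(z^M)=0$, and $\norm{z^M}_\infty\leq\Lambda$. Every query has value at least $v_{M-1}=9\Lambda/36^M>1$.
\end{proof}

Let $\mathcal L(S,R)$ consist of the unconstrained problems with a minimizer in $R\BB$ and an objective which is $\epsilon_1$-Lipschitz for the norm with unit ball $S$. Then $\mathcal L(S,R)\subseteq\mathcal P(S,R)$. Rescaling $S$ covers every norm and every Lipschitz constant.

\begin{theorem}\label{lip}
If a method solves every problem in $\mathcal L(S,R)$ with $K$ calls, then
\[
\Gamma(S,R)\leq C(K+1)\log(K+2)
\]
for an absolute constant $C$.
\end{theorem}

\begin{proof}
We extract a cube by the argument of \cite{szarek}; see also \cite{srebro} for the use of shattering in oracle lower bounds. Fix $1\leq r\leq d$ and $b_1,\dots,b_r\in S^\circ$ with Gram determinant $\Delta_r$. Let $y_1,\dots,y_r$ be the dual basis in their span. By Cramer's rule, $\norm{y_j}^2\leq\Delta_{r-1}/\Delta_r$.

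For uniform random signs $\omega_j$, the mean of $\norm{\sum_j\omega_jy_j}^2$ is $\sum_j\norm{y_j}^2$. By Markov's inequality, more than $2^{r-1}$ sign vectors satisfy
\[
\Big\lVert\Lambda_r\sum_j\omega_jy_j\Big\rVert\leq R,\qquad\text{where }\Lambda_r^2:=\frac{R^2\Delta_r}{2r\Delta_{r-1}}.
\]
The Sauer--Shelah lemma and convexity give a set $J$ of $\lceil r/2\rceil$ indices such that the image of $R\BB$ under $Ax=(\ip{b_j,x})_{j\in J}$ contains $[-\Lambda_r,\Lambda_r]^J$.

For $\psi$ as in Property \ref{cube} with $\Lambda=\Lambda_r$, the objective $\epsilon_1\psi(Ax)$ belongs to $\mathcal L(S,R)$. Each of its oracle calls can be answered by one call for $\psi$. Consequently $K\geq(r/2)\lfloor\log_{36}\Lambda_r\rfloor$. It follows that $\log(\Lambda_r/36)\leq(2K/r)\log36$ for all $r$, and that $\Lambda_r<36$ for $r>2K$. For every $r\in\{0,\dots,d\}$ we therefore have
\[
\log\frac{(R^2/2592)^r\Delta_r}{r!}=2\sum_{j=1}^r\log\frac{\Lambda_j}{36}\leq4K\log36\sum_{j=1}^{2K}\frac1j.
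\]
Property \ref{scale}(c) with $\nu=5184$ gives the result.
\end{proof}

\section{Primal-dual problems}\label{pd}

The method of \cite{metel} treats \eqref{prob} as a saddle point problem, and we now consider such problems in general. Let $F(x,y)$ be real-valued, convex in $x$ and concave in $y$, with $w=[x;y]\in\RR^d$. Let $W=X\times Y$ be a known compact convex set, and define
\[
\gap(w):=\max_{y'\in Y}F(x,y')-\min_{x'\in X}F(x',y).
\]
The oracle returns $F(w)$, a subgradient $G_x$ in $x$, and a supergradient $G_y$ in $y$.

Run Algorithm \ref{alg} in the variable $w$, with two changes. First, take $g_k=[G_x(w_k);-G_y(w_k)]$ when $w_k\in W$, and $g_k=w_k-\operatorname{proj}_W(w_k)$ otherwise. Second, with $I=\{k:w_k\in W\}$, return $\overline w=\sum_{k\in I}\alpha_kw_k$, where the probability vector $\alpha$ minimizes
\begin{equation}\label{res}
\max_{v\in W}\sum_{k\in I}\alpha_k\ip{g_k,w_k-v}.
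\end{equation}
This is an accuracy certificate in the sense of \cite{nor}. The proof below adapts the duality argument of that paper to an arbitrary shape.

\begin{theorem}\label{saddle}
Suppose that $W\subseteq R\BB$ and $u+S\subseteq\{w\in W:\gap(w)\leq\epsilon\}$ for some $u$ and some shape $S$. If $K\geq116\,\Gamma(S,R)$, the method returns a point $\overline w\in W$ with $\gap(\overline w)\leq\epsilon$.
\end{theorem}

\begin{proof}
If some $g_k=0$, then $w_k\in W$ is a saddle point. Assume otherwise. For $k\in I$ and $v=[x';y']\in W$, convexity and concavity give
\begin{equation}\label{cc}
-\gap(v)\leq F(x_k,y')-F(x',y_k)\leq\ip{g_k,w_k-v}.
\end{equation}
By Jensen's inequality, $\gap(\overline w)$ is at most \eqref{res}. For $k\notin I$ we have $\ip{g_k,w_k-v}\geq0$ on $W$.

By Property \ref{scale}, $K\geq29\,\Gamma(S/2,R)$. Property \ref{key} and compactness give
\[
\max_{v\in W}\min_k\Big(\ip{g_k,w_k-v}-\tfrac12\phi_S(g_k)\Big)<0.
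\]
By the minimax theorem, there is a probability vector $a$ on $\{1,\dots,K\}$ such that
\begin{equation}\label{cert}
\sum_ka_k\ip{g_k,w_k-v}<\frac\Phi2\quad\text{for all }v\in W,\qquad\text{where }\Phi:=\sum_ka_k\phi_S(g_k).
\end{equation}
Letting $v$ range over $u+S$ in \eqref{cc} gives $\phi_S(g_k)\leq\ip{g_k,w_k-u}+\epsilon$ for $k\in I$. For $k\notin I$ the same holds without $\epsilon$. With $A=\sum_{k\in I}a_k$, inequality \eqref{cert} at $v=u$ now yields $\Phi<\Phi/2+\epsilon A$. Thus $A>0$ and $\Phi/2<\epsilon A$. Dropping the nonnegative terms $k\notin I$ from \eqref{cert} shows that $\alpha_k=a_k/A$ makes \eqref{res} smaller than $\epsilon$.
\end{proof}

The order cannot be improved in general. When $y$ is absent, $W=R\BB$ and $S\subseteq(R/2)\BB$, Theorem \ref{lower} applies with radius $R/2$, and $\Gamma(S,R/2)\geq\Gamma(S,R)/4$.

Theorem \ref{saddle} concerns the growth of the duality gap. The direct analogue of the condition in \cite{grimmer} would instead bound the growth of $F$. Let $X$ and $Y$ be balls of radius $R$ centered at the origin, and let $D$ be nonnegative and nondecreasing. Let $\mathcal F(D,R)$ be the class of convex-concave $F$ having a saddle point $w^*=[x^*;y^*]$ with $\norm{x^*},\norm{y^*}\leq R/2$ and
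\[
|F(w)-F(w^*)|\leq D(\norm{w-w^*})\quad\text{for all }w\in W.
\]
The rate on this class is determined by
\[
H(\delta):=\inf_{\delta\leq\rho\leq R}\frac{D(\rho)}{\rho^2}.
\]

\begin{theorem}\label{sgrowth}\leavevmode
\begin{enumerate}
\item[(a)] For $K\geq961$ and $F\in\mathcal F(D,R)$, the method of Theorem \ref{saddle} with radius $\sqrt2R$ satisfies
\[
\gap(\overline w)\leq\frac{186R^2}{\sqrt K}\,H\Big(\frac{31R}{\sqrt K}\Big).
\]
\item[(b)] Suppose that $x$ and $y$ each have dimension at least $2K+3$. For every method making $K$ calls, there is an $F\in\mathcal F(D,R)$ on which its output $\hat w=[\hat x;\hat y]$ satisfies
\[
\gap(\hat w)\geq F(\hat x,y^*)-F(x^*,\hat y)\geq\frac{R^2}{3200\sqrt{K+1}}\,H\Big(\frac{R}{8\sqrt{K+1}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Normalize $F(w^*)=0$. Let $\delta=31R/\sqrt K$, $\rho\in[\delta,R]$ and $\norm{w-w^*}\leq\rho/2$, so that $w\in W$. For $y'\in Y$, put $\theta=\rho/(3R)$ and $y''=y^*+\theta(y'-y^*)$. Then $[x;y'']\in W$ is within $\rho$ of $w^*$. Since $F(x,y^*)\geq0$, concavity gives
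\[
\theta F(x,y')\leq F(x,y'')\leq D(\rho).
\]
The symmetric argument bounds $-F(x',y)$, so $\gap(w)\leq6RD(\rho)/\rho$.

The gap is convex and vanishes at $w^*$. It is therefore at most $6R\delta D(\rho)/\rho^2$ on $w^*+(\delta/2)\BB$. Taking the infimum over $\rho$ gives the bound $6R\delta H(\delta)$ on this ball. By \eqref{pancake}, $116\,\Gamma((\delta/2)\BB,\sqrt2R)\leq928R^2/\delta^2\leq K$, and Theorem \ref{saddle} applies.

(b) Put $N=K+1$, $\delta=R/(8\sqrt N)$, $T=R/4$ and $c=H(\delta)/25$. Regard the output as query $N$. After query $[x_k;y_k]$ is made, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. At the end, choose a unit vector $e_0$ orthogonal to all $x_k$ and all $e_k$, $k\geq1$, and a unit vector $e'$ orthogonal to all $y_k$. Define
\begin{gather*}
x^*=-2\delta\sum_{k=1}^Ne_k-\frac R4e_0,\qquad y^*=-\frac R2e',\\
\chi(x)=\frac{4\delta}R\Big(\ip{e_0,x-x^*}-\frac R8\Big)_+,\qquad
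\pi(x)=\max\Big(\chi(x),\ \max_{1\leq k\leq N}\ip{e_k,x}+\delta\Big),\\
t(y)=\min\big(T,\ \ip{e',y-y^*}+\delta\big),\\
F(x,y)=c\Big[\tfrac12\big(\pi(x)+t(y)\big)_+^2-\tfrac12t(y)^2+\big(T-t(y)\big)\chi(x)\Big].
\end{gather*}

\emph{Convexity and concavity.} Since $t\leq T$, the function $F$ is convex in $x$. The derivative of the bracket with respect to $t$ is $\max(\pi,-t)-\chi$, which is nonnegative and nonincreasing in $t$. As $t(y)$ is concave, $F$ is concave in $y$.

\emph{The saddle point.} We have $\norm{x^*},\norm{y^*}\leq R/2$, $\pi(x^*)=\chi(x^*)=0$ and $t(y^*)=\delta\leq R/8$. Hence
\begin{equation}\label{sp}
F(x^*,y)\leq0=F(w^*)\leq\frac{cR}8\chi(x)\leq F(x,y^*)\quad\text{for all }x,y.
\end{equation}

\emph{Growth.} Let $\rho=\norm{w-w^*}$. If $\rho\leq\delta$, then $\pi=\chi=0$ and $t\geq0$, so $F(w)=0$. If $\rho>\delta$, then $0\leq\pi\leq\rho$, $|t|\leq2\rho$ and $\chi\leq4\delta\rho/R$. The first two terms in the bracket sum to at most $2.5\rho^2$ in absolute value. The last is at most $\delta\rho+8\delta\rho^2/R\leq2\rho^2$. On $W$ we have $\rho^2\leq4.5R^2$, and therefore
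\[
|F(w)|\leq4.5c\rho^2\leq H(\delta)\min(\rho,R)^2\leq D(\rho).
\]
Thus $F\in\mathcal F(D,R)$.

\emph{The answers.} Near each $y_k$ we have $t=T$, so there $F=c(\pi^2/2+T\pi)$. Also $\chi(x_k)=\delta/2$ and $\ip{e_j,x_k}=0$ for $j\geq k$. Hence $\pi(x_k)=\ip{e_j,x_k}+\delta$ for a maximizing index $j\in\{1,\dots,k\}$. The value of $F$, the subgradient $G_x=c(\pi(x_k)+T)e_j$ and the supergradient $G_y=0$ involve only $e_1,\dots,e_k$. They can therefore be returned at query $k$.

Finally, \eqref{sp} and $\chi(\hat x)=\delta/2$ give $F(\hat x,y^*)-F(x^*,\hat y)\geq cR\delta/16$, which is the stated bound.
\end{proof}

For $D(t)=t^q$ with $q\geq1$, the optimal dimension-free rate is thus $R^qK^{-\max(1,q-1)/2}$, up to constants depending on $q$. This holds both for the duality gap and for $F(\hat x,y^*)-F(x^*,\hat y)$. Minimization under the same growth has the rate $R^qK^{-q/2}$, which is faster for every $q>1$. In particular, quadratic growth at a saddle point gives no improvement over $1/\sqrt K$.

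\section{Conclusion}

Without Lipschitz continuity, the oracle complexity of \eqref{prob} is determined up to absolute constants by $\Gamma(S,R)$, and one method attains it for every shape. For saddle point problems the same bound applies to the sublevel sets of the duality gap, while growth of the saddle function gives the slower rate of Theorem \ref{sgrowth}.

These results count oracle calls. Algorithm \ref{alg} uses exact centroids, which are Gaussian integrals in dimension at most $K$, and we have not analyzed their approximation by sampling as in \cite{bertsimas}. The lower bounds cover deterministic methods, and we do not know whether the logarithm in Theorem \ref{lip} is necessary.

\begin{thebibliography}{99}\small
\bibitem{bertsimas} Bertsimas, D., Vempala, S.: Solving convex programs by random walks. J. ACM 51, 540--556 (2004)
\bibitem{bullins} Bullins, B., Guzm\'an, C., Mart\'inez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
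\bibitem{carmon} Carmon, Y., Hinder, O.: Making SGD parameter-free. In: Conference on Learning Theory, 2360--2389 (2022)
\bibitem{cesa} Cesa-Bianchi, N., Conconi, A., Gentile, C.: A second-order perceptron algorithm. SIAM J. Comput. 34, 640--668 (2005)
\bibitem{duchi} Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. 12, 2121--2159 (2011)
\bibitem{gilad} Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Conference on Learning Theory (2004)
\bibitem{gluskin} Gluskin, E.D.: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR Sb. 64, 85--96 (1989)
\bibitem{grimmer} Grimmer, B.: Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim. 29, 1350--1365 (2019)
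\bibitem{levin} Levin, A.Yu.: On an algorithm for the minimization of convex functions. Soviet Math. Dokl. 6, 286--290 (1965)
\bibitem{loginov} Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
\bibitem{lovasz} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 307--358 (2007)
\bibitem{metel} Metel, M.R., Takeda, A.: Primal-dual subgradient method for constrained convex optimization problems. arXiv preprint (2020)
\bibitem{dada} Moshtaghifar, M., Rodomanov, A., Vankov, D., Stich, S.U.: DADA: Dual averaging with distance adaptation. arXiv:2501.10258 (2025)
\bibitem{nor} Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52--78 (2010)
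\bibitem{ny} Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{nesterovintro} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
\bibitem{nesterov2009} Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. 120, 221--259 (2009)
\bibitem{newman} Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM 12, 395--398 (1965)
\bibitem{polyak} Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. 8, 593--597 (1967)
\bibitem{renegar} Renegar, J.: ``Efficient'' subgradient methods for general convex optimization. SIAM J. Optim. 26, 2649--2676 (2016)
\bibitem{rodomanov} Rodomanov, A., Nesterov, Y.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. 199, 305--341 (2023)
\bibitem{sauer} Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A 13, 145--147 (1972)
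\bibitem{sidak} \v{S}id\'ak, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 626--633 (1967)
\bibitem{srebro} Srebro, N., Sridharan, K.: On convex optimization, fat shattering and learning. Manuscript (2012)
\bibitem{szarek} Szarek, S.J., Talagrand, M.: An ``isomorphic'' version of the Sauer--Shelah lemma and the Banach--Mazur distance to the cube. In: Lecture Notes in Math. 1376, 105--112. Springer (1989)
\end{thebibliography}

\end{document}
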